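\documentclass[11pt]{article}

\usepackage{mathrsfs,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\boldsymbol{\mathcal A}}
\newcommand{\cB}{\boldsymbol{\mathcal B}}
\newcommand{\cC}{\boldsymbol{\mathcal C}}
\newcommand{\cD}{\boldsymbol{\mathcal D}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bLa}{\boldsymbol\Lambda}
\newcommand{\bGa}{\boldsymbol\Gamma}
\DeclareMathOperator{\Rank}{Rank}
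\DeclareMathOperator{\Span}{Span}

\begin{document}

\title{Exact Controllability at Intermediate Dates for Mean-Field Type Linear Game-Based Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear mean-field type game-based control system (MF-GBCS, for short) with constant coefficients, one Brownian motion, standard convex quadratic costs and a solvable Riccati equation. Exact controllability at the end of the game forces the regulator to control the whole diffusion. We show that this obstruction can disappear at earlier dates, because the agents hedge controls that are announced for later. A Gram-type criterion characterizes when arbitrary square-integrable targets can be met simultaneously at any finitely many dates outside a finite exceptional set. Suppose in addition that the regulator has one pure drift control and can act on the mean. We prove that this property holds for generic state weights of the agents if and only if the state equation satisfies the Kalman-type condition for controllability by the regulator and all the agents together. In particular, one scalar drift control can suffice in every state dimension. The steering controls are constructed explicitly.
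\end{abstract}

\section{Introduction}

A game-based control system (GBCS, for short), as introduced by Zhang and Guo \cite{ZG1,ZG2}, has two layers. A {\it regulator} announces a control, and $N$ self-interested {\it agents} respond with a Nash equilibrium. The basic question is how far the regulator can steer the state through this response. For linear stochastic GBCSs, criteria for exact controllability were found in \cite{ZG2} and by Liu and Yu \cite{LY}. Chen and Yu \cite{CY}, whose model we use, obtained Gram-type and Kalman-type criteria in the presence of mean-field terms.

Behind these results lies an obstruction discovered by Peng \cite{P}. A linear stochastic differential equation (SDE, for short) with constant coefficients can be steered to every square-integrable random vector by square-integrable controls only if the control matrix in the diffusion has full row rank. For SDEs, see L\"u and Zhang \cite{LZ} and the complete classification of L\"u and Wang \cite{LW}. For mean-field SDEs, see Yu \cite{Yu}, Sun et al.\ \cite{SYZ} and An et al.\ \cite{AGW}. One can avoid the obstruction by allowing less integrable controls \cite{WYYY,GLZ}, but we keep square-integrable ones. In \cite{CY} the rank condition is imposed on the regulator alone, who then needs more controls than there are state variables. This is a severe requirement. It fails in the principal-agent model that motivates \cite{CY}, where the principal only injects or withdraws money and the managers choose the risk.

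As far as we know, the work on exact controllability of GBCSs places the target at the time $T$ when the game ends. For a classical system this loses nothing, since controls applied after a date $\tau$ do not affect the state at $\tau$. A GBCS is not causal in this sense. The regulator can announce a control on $(\tau,T]$ that depends on the noise before $\tau$, and the agents will hedge it in advance with their own diffusion controls. The idea that announcements improve controllability is known in the theory of economic policy \cite{ADH,HA}. Here the targets fill an infinite-dimensional space, and we ask how much of the agents' power the regulator can acquire by announcements.

We work with constant coefficients, one Brownian motion, the usual convexity assumption (A1), and the solvability (A2) of the Riccati equation of the game. The last assumption makes the equilibrium unique. It holds on every horizon for one agent, and for several agents whose state weights are close enough to a common value. Our results are the following.
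\begin{enumerate}[(i).]
\item Before $T$, the MF-GBCS is equivalent to a forward system with an additional control. This control takes its values in the range of a matrix $G(t)$, which we call the {\it promise Gramian} (Theorem \ref{T:forward}).

\item The rank condition of \cite{CY} is necessary at $T$. At an earlier date it is replaced by a weaker one, to which the agents contribute through $G$ (Theorem \ref{T:rank}).

\item There is a dichotomy. Either the system is exactly controllable at every finite family of dates outside a finite set, or every time interval contains a family at which it is not. We give a Gram-type criterion for the first alternative, and show that the second is an algebraic condition on the coefficients (Theorem \ref{T:gram}).

\item The main result is Theorem \ref{T:main}. Fix any state equation in which the regulator has one pure drift control and can act on the mean, and fix any positive control weights. Then the first alternative holds for generic state weights if and only if the state equation satisfies Condition (K), the Kalman-type condition for all $N+1$ players acting together. Thus one scalar control can do before $T$ what requires at least $n+1$ controls at $T$, where $n$ is the dimension of the state.

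\item With quadratic costs that put some weight on the variance of wealth, the principal-agent model of \cite{CY} is exactly controllable at every finite family of dates before $T$, and never at $T$ (Example \ref{E:PA}).
\end{enumerate}

Several tools are borrowed. The use of backward equations and their Gramians comes from \cite{P,Yu,SYZ}, and the link between forward-backward systems and partial controllability from Wang and Yu \cite{WY}. Running an agent's backward equation forward in time is standard in contract theory \cite{Sa}. The central step, Proposition \ref{P:obs}, constructs a state weight that makes a stochastic dual system observable. It adapts Heymann's lemma \cite{H} and is inspired by the work of Corfmat and Morse \cite{CM} on control through a specified channel.

Section \ref{S:form} sets up the two layers. Section \ref{S:gram} proves (i)--(iii), and Section \ref{S:kalman} proves (iv). Section \ref{S:sol} assembles the regulator's control and treats the principal-agent model.

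\section{Problem formulation}\label{S:form}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and let $T>0$. We write $L^2_{\mathcal F_t}(\Omega;\R^n)$ for the square-integrable $\mathcal F_t$-measurable random vectors. We write $L^2_{\mathbb F}(s,t;\R^n)$, with norm $\|\cdot\|$, for the square-integrable progressively measurable processes. All controls and solutions are adapted and square-integrable. We use freely the well-posedness and the standard estimates for linear mean-field SDEs and backward SDEs (BSDEs, for short); see \cite{Yo,BDLP}. The symmetric $n\times n$ matrices form the space $\mathbb S^n$. Square brackets denote a block row, $M^\dagger$ is the Moore--Penrose inverse, and $\kappa$ is a constant that may change from line to line.

A bold letter denotes a {\it pair} of matrices $\mathbf M=(M,\widehat M)$, which acts on random vectors by
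\[
\mathbf M\xi=M(\xi-\E\xi)+\widehat M\,\E\xi .
\]
This is $M\xi+\bar M\E\xi$ in the notation of \cite{CY}, with $\widehat M=M+\bar M$. Sums, products, transposes and inverses of pairs are taken componentwise, and $\mathbf M^\top$ is the $L^2$-adjoint of $\mathbf M$. A pair is invertible, positive, or of rank $n$ when both components are. A single matrix $M$ is identified with the pair $(M,M)$. If $\mathrm dX=a\dd t+q\dd W$ and $\mathbf M(\cdot)$ is $C^1$, then
\begin{equation}\label{ito}
\mathrm d(\mathbf MX)=(\dot{\mathbf M}X+\mathbf Ma)\dd t+Mq\dd W .
\end{equation}
Only the first component of $\mathbf M$ appears in the last term.

The state $x(t)\in\R^n$ satisfies
\begin{equation}\label{state}
\mathrm dx=(\mathbf Ax+\mathbf Bu)\dd t+(\mathbf Cx+\mathbf Du)\dd W,\qquad x(0)=x_0\in\R^n,
\end{equation}
with constant coefficients. The control $u$ consists of the regulator's control $u_0\in L^2_{\mathbb F}(0,T;\R^{m_0})$ and the agents' controls $u_i\in L^2_{\mathbb F}(0,T;\R^{m_i})$, $1\le i\le N$. Accordingly,
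\[
\mathbf B=[\mathbf B_0,\mathbf B_1,\dots,\mathbf B_N]=[\mathbf B_0,\mathbf B_{-0}],\qquad
\mathbf D=[\mathbf D_0,\mathbf D_1,\dots,\mathbf D_N]=[\mathbf D_0,\mathbf D_{-0}].
\]

\subsection{The agents' game at the lower layer}

The regulator commits to $u_0$ at time $0$. Agent $i$ then chooses $u_i$ to minimize
\begin{equation}\label{cost}
J_i=\E\bigg\{\langle\mathbf H_ix(T),x(T)\rangle+\int_0^T\big(\langle\mathbf Q_ix,x\rangle+\langle\mathbf R_iu_i,u_i\rangle\big)\dd t\bigg\},
\end{equation}
where the weights are constant and symmetric. An {\it equilibrium} means an open-loop Nash equilibrium of this game. We call the state weights $(\mathbf Q_i,\mathbf H_i)_{1\le i\le N}\in(\mathbb S^n)^{4N}$ the {\it preferences}.

\medskip
\noindent{\bf Assumption (A1).} $\mathbf Q_i\ge0$, $\mathbf H_i\ge0$ and $\mathbf R_i>0$ for $1\le i\le N$.
\medskip

Let $\mathbf Q$ and $\mathbf H$ be the block columns formed by the $\mathbf Q_i$ and the $\mathbf H_i$. Let $\mathbf R=\operatorname{diag}(\mathbf R_1,\dots,\mathbf R_N)$, and let $\widetilde{\mathbf A}$, $\widetilde{\mathbf C}$ be block diagonal with $N$ copies of $\mathbf A$, $\mathbf C$. Define block rows $\mathbf B^y,\mathbf B^z,\mathbf D^y,\mathbf D^z$ whose $i$th blocks are, respectively,
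\[
-\mathbf B_i\mathbf R_i^{-1}\mathbf B_i^\top,\qquad-\mathbf B_i\mathbf R_i^{-1}\mathbf D_i^\top,\qquad-\mathbf D_i\mathbf R_i^{-1}\mathbf B_i^\top,\qquad-\mathbf D_i\mathbf R_i^{-1}\mathbf D_i^\top .
\]
Under (A1), Chen and Yu \cite[Theorem 2.2 and Corollary 2.3]{CY} show that the equilibria at $(x_0,u_0)$ are exactly the controls
\begin{equation}\label{nash}
u_i=-\mathbf R_i^{-1}(\mathbf B_i^\top y_i+\mathbf D_i^\top z_i),\qquad1\le i\le N,
\end{equation}
where $x$, $y=(y_i)$ and $z=(z_i)$ solve, with $x(0)=x_0$, the MF-GBCS
\begin{equation}\label{gbcs}
\left\{\begin{aligned}
&\mathrm dx=(\mathbf Ax+\mathbf B^yy+\mathbf B^zz+\mathbf B_0u_0)\dd t+q\dd W,\qquad q=\mathbf Cx+\mathbf D^yy+\mathbf D^zz+\mathbf D_0u_0,\\
&\mathrm dy=-(\mathbf Qx+\widetilde{\mathbf A}^\top y+\widetilde{\mathbf C}^\top z)\dd t+z\dd W,\qquad y(T)=\mathbf Hx(T).
\end{aligned}\right.
\end{equation}

We decouple \eqref{gbcs} in the usual way (compare \cite{SY}). For a pair $\mathbf P=(P,\widehat P)$ of $Nn\times n$ matrices, put
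\[
\begin{gathered}
\mathbf M=I-\mathbf D^zP,\qquad\mathbf L=(\widetilde{\mathbf C}^\top+\mathbf P\mathbf B^z)P\mathbf M^{-1},\\
\mathbf F_0=\mathbf P\mathbf B_0+\mathbf L\mathbf D_0,\qquad
\mathbf F_1=\widetilde{\mathbf A}^\top+\mathbf P\mathbf B^y+\mathbf L\mathbf D^y,\qquad
\mathbf F_2=\widetilde{\mathbf C}^\top+\mathbf P\mathbf B^z+\mathbf L\mathbf D^z .
\end{gathered}
\]

\noindent{\bf Assumption (A2).} The Riccati equation
\begin{equation}\label{ric}
\dot{\mathbf P}+\mathbf P\mathbf A+\mathbf F_1\mathbf P+\mathbf L\mathbf C+\mathbf Q=0,\qquad\mathbf P(T)=\mathbf H,
\end{equation}
has a solution on $[0,T]$ along which $\mathbf M$ is invertible.
\medskip

Equation \eqref{ric} is autonomous and rational, so this solution is analytic on a neighborhood of $[0,T]$.

\begin{proposition}\label{P:dec}
Let (A1) and (A2) hold. On any time interval, the invertible substitution $\phi=y-\mathbf Px$, $\psi=z-Pq$ turns the differential equations in \eqref{gbcs} into
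\begin{equation}\label{cascade}
\left\{\begin{aligned}
&\mathrm d\phi=-(\mathbf F_1\phi+\mathbf F_2\psi+\mathbf F_0u_0)\dd t+\psi\dd W,\\
&\mathrm dx=\big\{\mathbf Ax+\mathbf B^y(\mathbf Px+\phi)+\mathbf B^z(Pq+\psi)+\mathbf B_0u_0\big\}\dd t+q\dd W,\\
&q=\mathbf M^{-1}\big\{\mathbf Cx+\mathbf D^y(\mathbf Px+\phi)+\mathbf D^z\psi+\mathbf D_0u_0\big\}.
\end{aligned}\right.
\end{equation}
The terminal condition becomes $\phi(T)=0$. Hence every $(x_0,u_0)$ has exactly one equilibrium, and it depends linearly and continuously on $(x_0,u_0)$.
\end{proposition}

\begin{proof}
With $z=Pq+\psi$, the two formulas for $q$ are equivalent, and so are the two equations for $x$. By \eqref{ito}, the equation for $y$ is then equivalent to
\[
\mathrm d\phi=-\big\{(\dot{\mathbf P}+\mathbf P\mathbf A+\mathbf L\mathbf C+\mathbf Q)x+\mathbf F_1y+\mathbf F_2\psi+\mathbf F_0u_0\big\}\dd t+\psi\dd W .
\]
By \eqref{ric}, this is the first line of \eqref{cascade}. For the last assertion, solve first the BSDE for $(\phi,\psi)$ and then the SDE for $x$.
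\end{proof}

We say that the agents form a {\it team} if $\mathbf Q_i=\mathbf Q_*$ and $\mathbf H_i=\mathbf H_*$ for all $i$. A single agent is always a team.

\begin{lemma}\label{L:team}
Under (A1), a team satisfies (A2) for every $T$. Consequently, for fixed $T$, $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ and $\mathbf R>0$, the preferences satisfying (A1) and (A2) form a set with nonempty interior.
\end{lemma}

\begin{proof}
Take all blocks of $\mathbf P$ equal to a symmetric pair $\mathbf P_*$. Then $\mathbf M=I+\mathbf D_{-0}\mathbf R^{-1}\mathbf D_{-0}^\top P_*$, which is invertible when $P_*\ge0$. With $\boldsymbol\Xi=\mathbf C-\mathbf D_{-0}\mathbf R^{-1}\mathbf B_{-0}^\top\mathbf P_*$, every block of \eqref{ric} reads
\[
\dot{\mathbf P}_*+\mathbf P_*\mathbf A+\mathbf A^\top\mathbf P_*+\mathbf Q_*-\mathbf P_*\mathbf B_{-0}\mathbf R^{-1}\mathbf B_{-0}^\top\mathbf P_*+\boldsymbol\Xi^\top P_*\mathbf M^{-1}\boldsymbol\Xi=0 .
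\]
In each component, the last two terms give the matrix of the quadratic form
\[
x\mapsto\min_u\big\{\langle\mathbf Ru,u\rangle+2\langle\mathbf P_*x,\mathbf B_{-0}u\rangle+\langle P_*(\mathbf Cx+\mathbf D_{-0}u),\mathbf Cx+\mathbf D_{-0}u\rangle\big\},
\]
as one sees by substituting $u=u'-\mathbf R^{-1}\mathbf B_{-0}^\top\mathbf P_*x$. So these are the two Riccati equations of mean-field linear-quadratic control. Under (A1) they have a solution $\mathbf P_*\ge0$ on $[0,T]$ \cite{Yo}. Finally, (A2) is an open condition by continuous dependence on parameters, and we may take $\mathbf Q_*,\mathbf H_*>0$.
\end{proof}

\subsection{Target dates at the upper layer}

\begin{definition}
Let (A1) and (A2) hold.
\begin{enumerate}[(i).]
\item MF-GBCS \eqref{gbcs} is {\rm exactly controllable at the dates} $0<\tau_1<\dots<\tau_k\le T$ if, for all $x_0\in\R^n$ and $\xi_j\in L^2_{\mathcal F_{\tau_j}}(\Omega;\R^n)$, there is $u_0\in L^2_{\mathbb F}(0,T;\R^{m_0})$ whose equilibrium state satisfies $x(\tau_j)=\xi_j$ for $1\le j\le k$.
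\item It is {\rm controllable at almost all dates} if there is a finite set $\mathscr E\subset(0,T]$ such that it is exactly controllable at every finite family of dates in $(0,T]\setminus\mathscr E$.
\end{enumerate}
\end{definition}

The problem of \cite{CY} is the case $k=1$, $\tau_1=T$.

\subsection{An example of control by announcement}

\begin{example}
Let $n=N=1$, $\mathrm dx=u_0\dd t+u_1\dd W$ and $J_1=\E\{x(T)^2+\int_0^Tu_1^2\dd t\}$. The equilibrium condition is $u_1=-z$, where $z$ is the integrand in the martingale representation of $x(T)$. Given $\tau<T$ and $\xi=\E\xi+\int_0^\tau\varphi\dd W$, announce
\[
u_0=\frac{\E\xi-x_0}{\tau}\quad\text{on }[0,\tau],\qquad u_0=-\frac{2(\xi-\E\xi)}{T-\tau}\quad\text{on }(\tau,T].
\]
The response $u_1=\varphi1_{[0,\tau]}$ gives $x(T)=\E\xi-\int_0^\tau\varphi\dd W$, so it is the equilibrium. It also gives $x(\tau)=\xi$. All the randomness in the target is produced by the agent, in reaction to a control that has not yet been applied.
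\end{example}

\section{Exact controllability at intermediate dates}\label{S:gram}

\subsection{Promise Gramian and forward system}

We begin with the usual Gramian computation (compare \cite{Yu,SYZ}), in a form that allows random initial values.

\begin{lemma}\label{L:gram}
Let $\mathbf F_0,\mathbf F_1,\mathbf F_2$ be any continuous pairs of compatible sizes on $[s,\tau]$, and let $\mathbf G=(G,\widehat G)$ solve
\begin{equation}\label{lyap}
\dot{\mathbf G}+\mathbf F_1\mathbf G+\mathbf G\mathbf F_1^\top+\mathbf F_2G\mathbf F_2^\top+\mathbf F_0\mathbf F_0^\top=0,\qquad\mathbf G(\tau)=0 .
\end{equation}
For $\beta\in L^2_{\mathcal F_s}$, let $\lambda$ solve
\begin{equation}\label{lambda}
\mathrm d\lambda=\mathbf F_1^\top\lambda\dd t+\mathbf F_2^\top\lambda\dd W,\qquad\lambda(s)=\beta .
\end{equation}
\begin{enumerate}[(i).]
\item We have $\E\langle\mathbf G(s)\beta,\beta\rangle=\|\mathbf F_0^\top\lambda\|^2$, and $\mathbf G\ge0$.
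\item Every solution of $\mathrm d\phi=-(\mathbf F_1\phi+\mathbf F_2\psi+\mathbf F_0u)\dd t+\psi\dd W$ satisfies
\[
\E\langle\beta,\phi(s)\rangle=\E\langle\lambda(\tau),\phi(\tau)\rangle+\E\int_s^\tau\langle\mathbf F_0^\top\lambda,u\rangle\dd t .
\]
\item If $\phi(\tau)=0$ and $u$ varies, then $\phi(s)$ runs exactly over $\mathbf G(s)L^2_{\mathcal F_s}$. The control $u=\mathbf F_0^\top\lambda$ gives $\phi(s)=\mathbf G(s)\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two identities follow from \eqref{ito} and It\^o's formula for $\langle\mathbf G\lambda,\lambda\rangle$ and $\langle\lambda,\phi\rangle$. Deterministic $\beta$ gives $\widehat G(s)\ge0$. The equation for $G$ involves only first components, so the same argument for the pairs $(F_j,F_j)$ gives $G(s)\ge0$. Here $s$ may be replaced by any later time.

By (ii), the operator $\mathbb K:u\mapsto\phi(s)$ in (iii) has adjoint $\mathbb K^*\beta=\mathbf F_0^\top\lambda$. By (i), $\mathbb K\mathbb K^*=\mathbf G(s)$. The range of a pair is closed. Hence the range of $\mathbb K\mathbb K^*$ is $(\ker\mathbb K^*)^\perp$, and it equals the range of $\mathbb K$.
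\end{proof}

From now on $\mathbf G$ denotes the solution of \eqref{lyap} on $[0,T]$, with the coefficients of \eqref{cascade} and $\mathbf G(T)=0$. Its first component $G$ is the {\it promise Gramian}. By Lemma \ref{L:gram}, $\mathbf G(t)$ describes the values of $\phi(t)$ that the regulator can produce by controls after $t$.

Put $\psi=G\chi$ in \eqref{cascade}, drop the terminal condition, and regard $\chi$ as a new control. With $X=(x^\top,\phi^\top)^\top$ and $v=(u_0^\top,\chi^\top)^\top$, we obtain the {\it forward system}
\begin{equation}\label{forward}
\mathrm dX=(\cA X+\cB v)\dd t+(\cC X+\cD v)\dd W,\qquad x=\cJ X,\quad\cJ=[I_n,0].
\end{equation}
Its coefficients are polynomials in $\mathbf P$, $G$, $\mathbf M^{-1}$ and the coefficients of \eqref{gbcs}. They are therefore analytic in $t$. In particular,
\begin{equation}\label{JD}
\cJ\cD=\mathbf M^{-1}[\mathbf D_0,\mathbf D^zG].
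\end{equation}

\begin{theorem}\label{T:forward}
Let (A1) and (A2) hold. The rank of $G$ is constant on $[0,T)$, and there the range of $G$ contains that of $F_0$. Moreover, for $0<\tau<T$:
\begin{enumerate}[(i).]
\item every solution of \eqref{cascade} on $[0,T]$ with $\phi(T)=0$ solves \eqref{forward} on $[0,\tau]$ with $\chi=G^\dagger\psi$, and $G^\dagger$ is bounded on $[0,\tau]$;
\item if $(X,v)$ solves \eqref{forward} on $[0,\tau]$ with $x(0)=x_0$ and $\phi(0)=0$, then $u_0$ has an extension to $[0,T]$ whose equilibrium state equals $x$ on $[0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be a deterministic solution of $\dot\eta=F_1^\top\eta$. By \eqref{lyap},
\[
\frac{\mathrm d}{\mathrm dt}\langle G\eta,\eta\rangle=-\langle GF_2^\top\eta,F_2^\top\eta\rangle-|F_0^\top\eta|^2 .
\]
Thus $\langle G\eta,\eta\rangle$ is nonnegative, nonincreasing and analytic. If it vanishes at some $t_0<T$, it vanishes on $[t_0,T]$ and hence everywhere. So there is a linear space $\mathscr H$ of such solutions with $\ker G(t)=\{\eta(t):\eta\in\mathscr H\}$ for all $t<T$, and
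\begin{equation}\label{ker1}
G\eta=0,\qquad GF_2^\top\eta=0,\qquad F_0^\top\eta=0\qquad(\eta\in\mathscr H).
\end{equation}
This proves the first assertion, and shows that $G^\dagger$ is continuous on $[0,T)$. In the same way, $\ker\widehat G(t)$ consists of the values of a space $\widehat{\mathscr H}$ of solutions of $\dot\eta=\widehat F_1^\top\eta$, and
\begin{equation}\label{ker2}
G\widehat F_2^\top\eta=0,\qquad\widehat F_0^\top\eta=0\qquad(\eta\in\widehat{\mathscr H}).
\end{equation}

(i) By Lemma \ref{L:gram}(iii), $\langle\eta,\phi-\E\phi\rangle$ vanishes identically for $\eta\in\mathscr H$. Its martingale integrand $\langle\eta,\psi\rangle$ therefore vanishes too. Hence $\psi$ lies in the range of $G$, that is, $\psi=GG^\dagger\psi$.

(ii) Here $\psi=G\chi$. By \eqref{ker1}, $\mathrm d\langle\eta,\phi-\E\phi\rangle=0$ for $\eta\in\mathscr H$. By \eqref{ker2}, $\mathrm d\langle\eta,\E\phi\rangle=0$ for $\eta\in\widehat{\mathscr H}$. Since $\phi(0)=0$, it follows that $\phi(\tau)=\mathbf G(\tau)\mathbf G(\tau)^\dagger\phi(\tau)$. On $(\tau,T]$ put
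\begin{equation}\label{keep}
u_0=\mathbf F_0^\top\lambda,\qquad\mathrm d\lambda=\mathbf F_1^\top\lambda\dd t+\mathbf F_2^\top\lambda\dd W,\qquad\lambda(\tau)=\mathbf G(\tau)^\dagger\phi(\tau).
\end{equation}
By Lemma \ref{L:gram}(iii), the solution on $[\tau,T]$ of the first equation of \eqref{cascade} with terminal value $0$ takes the value $\phi(\tau)$ at $\tau$. Joining the two pieces gives the solution of this BSDE on $[0,T]$. Proposition \ref{P:dec} now identifies $x$ with the equilibrium state.
\end{proof}

\subsection{Rank conditions}

The next lemma is a version of Peng's obstruction \cite{P}; see also \cite{AGW}.

\begin{lemma}\label{L:rank}
Let $u\mapsto(a,v,q')$ be a bounded linear map from a Hilbert space to square-integrable adapted processes on $[0,\tau]$. Suppose that $\|q'1_{[\tau-h,\tau]}\|\le\kappa\sqrt h\,\|u\|$ for small $h>0$. Let $\boldsymbol\Sigma(\cdot)$ be a continuous pair. If
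\[
u\mapsto\int_0^\tau a\dd t+\int_0^\tau(\boldsymbol\Sigma v+q')\dd W
\]
maps onto $L^2_{\mathcal F_\tau}(\Omega;\R^n)$, then $\boldsymbol\Sigma(\tau)$ has rank $n$.
\end{lemma}

\begin{proof}
Suppose that a unit vector $\beta$ satisfies $\beta^\top\Sigma(\tau)=0$ or $\beta^\top\widehat\Sigma(\tau)=0$. Put $\varsigma=\operatorname{sgn}W(\tau-h)$ in the first case and $\varsigma=1$ in the second. In both cases $\E[\varsigma\beta^\top\boldsymbol\Sigma(\tau)v(t)]=0$. Let $\epsilon_h=\varsigma\,(W(\tau)-W(\tau-h))/\sqrt h$. By the open mapping theorem, the targets $\epsilon_h\beta$ have preimages that are bounded uniformly in $h$. Pairing with $\epsilon_h\beta$ gives
\[
1=\E\Big[\epsilon_h\int_{\tau-h}^\tau\beta^\top a\dd t\Big]+\frac1{\sqrt h}\,\E\int_{\tau-h}^\tau\varsigma\beta^\top\big\{q'+(\boldsymbol\Sigma(t)-\boldsymbol\Sigma(\tau))v\big\}\dd t .
\]
By the Cauchy--Schwarz inequality the right side tends to $0$ with $h$, which is absurd.
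\end{proof}

\begin{theorem}\label{T:rank}
Let (A1) and (A2) hold. If MF-GBCS \eqref{gbcs} is exactly controllable at $T$, then $\Rank\mathbf D_0=n$. If it is exactly controllable at a date $\tau<T$, then
\begin{equation}\label{rank}
\Rank\,[\mathbf D_0,\mathbf D^zG(\tau)]=n .
\end{equation}
\end{theorem}

\begin{proof}
Take $x_0=0$. Then $\sup_t\E|X(t)|^2+\|\psi\|^2\le\kappa\|u_0\|^2$. For $\tau<T$, apply Lemma \ref{L:rank} with $\boldsymbol\Sigma=\cJ\cD$ and $q'=\cJ\cC X$, using Theorem \ref{T:forward}(i) and \eqref{JD}. For $\tau=T$, the BSDE estimate on $[T-h,T]$ gives
\[
\|\psi1_{[T-h,T]}\|^2\le\kappa\,\E\Big(\int_{T-h}^T|\mathbf F_0u_0|\dd t\Big)^2\le\kappa h\|u_0\|^2 .
\]
So the term of $q$ that contains $\psi$ can be included in $q'$, and the lemma applies with $\boldsymbol\Sigma=\mathbf M^{-1}\mathbf D_0$.
\end{proof}

When $\Rank\mathbf D_0=n=m_0$, the system is not exactly controllable at $T$ \cite[Remark 3.8]{CY}. Under (A1) and (A2), the terminal date therefore requires $m_0\ge n+1$.

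\subsection{Gram-type criterion}

Only the component $x$ of the forward state has to be steered. Near a target date we isolate it in a backward equation of dimension $n$.

Consider any system of the form \eqref{forward} with continuous coefficients, and suppose that $\cJ\cD(\tau)$ has rank $n$. On an interval $[s,\tau]$ on which $\Lambda\cD$ keeps rank $n$, define $\bLa=\bLa_\tau$ and $\bGa=\bGa_\tau$ by
\begin{equation}\label{local}
\left\{\begin{aligned}
&\mathbf U=\bLa\cB(\Lambda\cD)^\dagger,\qquad\mathbf V=\bLa\cB-\mathbf U\Lambda\cD,\\
&\dot{\bLa}+\bLa\cA-\mathbf U\Lambda\cC=0,\qquad\bLa(\tau)=\cJ,\\
&\dot{\bGa}+\mathbf U\Gamma\mathbf U^\top+\mathbf V\mathbf V^\top=0,\qquad\bGa(\tau)=0 .
\end{aligned}\right.
\end{equation}
Such an interval exists, since $Z^\dagger=Z^\top(ZZ^\top)^{-1}$ is smooth on matrices $Z$ of full row rank.

\begin{lemma}\label{L:local}
In this setting $\bGa\ge0$. If $s>0$, the following hold.
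\begin{enumerate}[(i).]
\item If $\bGa(s)$ is invertible, then from every $X(s)\in L^2_{\mathcal F_s}$ one can reach every value of $x(\tau)$ in $L^2_{\mathcal F_\tau}(\Omega;\R^n)$.
\item Otherwise there are $\beta\in\R^n\cup W(s)\R^n$ and a nonzero $\lambda_\tau\in L^2_{\mathcal F_\tau}(\Omega;\R^n)$ such that every solution of \eqref{forward} satisfies
\begin{equation}\label{conserved}
\E\langle\lambda_\tau,x(\tau)\rangle=\E\langle\bLa(s)^\top\beta,X(s)\rangle .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a solution of \eqref{forward}, put $\theta=\bLa X$ and $g=\Lambda(\cC X+\cD v)$. Then $\theta(\tau)=x(\tau)$, and by \eqref{ito} and \eqref{local},
\begin{equation}\label{back}
\mathrm d\theta=(\mathbf Ug+\mathbf Vv)\dd t+g\dd W .
\end{equation}
Lemma \ref{L:gram} applies to \eqref{back}, with $(\mathbf F_0,\mathbf F_1,\mathbf F_2)$ replaced by $(-\mathbf V,0,-\mathbf U)$. Its Gramian is $\bGa$, so $\bGa\ge0$.

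(i) Given a target $\xi$, Lemma \ref{L:gram}(iii) and linearity provide a solution $(\theta',g',v')$ of \eqref{back} with $\theta'(\tau)=\xi$ and $\theta'(s)=\bLa(s)X(s)$. Use in \eqref{forward} the feedback
\begin{equation}\label{feedback}
v=v'+(\Lambda\cD)^\dagger\big(g'-\Lambda\cC X-\Lambda\cD v'\big).
\end{equation}
Then $g=g'$. Also $\mathbf Vv=\mathbf Vv'$, because $\mathbf V(\Lambda\cD)^\dagger=0$. Hence $\theta=\theta'$ and $x(\tau)=\xi$.

(ii) Choose $\beta\ne0$ in $\ker\widehat\Gamma(s)$ or in $W(s)\ker\Gamma(s)$, so that $\bGa(s)\beta=0$. Let $\mathrm d\lambda=-\mathbf U^\top\lambda\dd W$ and $\lambda(s)=\beta$. Lemma \ref{L:gram}(i) gives $\mathbf V^\top\lambda=0$, and Lemma \ref{L:gram}(ii) then gives \eqref{conserved} with $\lambda_\tau=\lambda(\tau)$. Since $\lambda$ is a martingale, $\lambda_\tau\ne0$.
\end{proof}

We return to the forward system of the MF-GBCS. By \eqref{JD}, equations \eqref{local} are defined near $\tau$ exactly when \eqref{rank} holds.

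\begin{definition}
A date $\tau\in(0,T)$ is {\rm good} if \eqref{rank} holds and $\bGa_\tau(s)$ is invertible for some $s<\tau$.
\end{definition}

The function $\det\Gamma_\tau\det\widehat\Gamma_\tau$ is analytic up to and including $\tau$. So at a good date, $\bGa_\tau(s)$ is invertible for all $s<\tau$ close to $\tau$. Let $\vartheta$ denote the list of all entries of $\mathbf A,\mathbf B,\mathbf C,\mathbf D,\mathbf R^{-1},\mathbf Q,\mathbf H$.

\begin{theorem}\label{T:gram}
There is a polynomial $\mathfrak p$, depending only on the dimensions, with the following property. Let (A1) and (A2) hold. Then MF-GBCS \eqref{gbcs} is exactly controllable at every finite family of good dates, and the following statements are equivalent:
\begin{enumerate}[(i).]
\item it is controllable at almost all dates;
\item it is exactly controllable at every finite family of dates in some nonempty open subinterval of $(0,T)$;
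\item some date is good;
\item all but finitely many dates are good;
\item $\mathfrak p(\vartheta)\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1: good dates.} Let $\tau_1<\dots<\tau_k$ be good, and put $\tau_0=0$. Choose $s_j\in(\tau_{j-1},\tau_j)$ with $\bGa_{\tau_j}(s_j)$ invertible. Start \eqref{forward} from $x(0)=x_0$, $\phi(0)=0$. Use $v=0$ on $[\tau_{j-1},s_j]$, and use Lemma \ref{L:local}(i) on $[s_j,\tau_j]$ to obtain $x(\tau_j)=\xi_j$. By Theorem \ref{T:forward}(ii), this path is an equilibrium state on $[0,\tau_k]$. This proves the first assertion, and also (iv)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is trivial.

{\bf Step 2: (ii)$\Rightarrow$(iii).} Fix $\tau_*$ in the interval. By Theorem \ref{T:rank}, condition \eqref{rank} holds at $\tau_*$. By local existence for ordinary differential equations, there is $s<\tau_*$ in the interval such that \eqref{local} is solvable on $[s,\tau]$ for every $\tau\in(s,\tau_*]$.

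Suppose that no date is good. Take $k=2(N+1)n+1$ distinct dates $\tau_j\in(s,\tau_*]$, and let $\beta_j$ and $\lambda_{\tau_j}$ be given by Lemma \ref{L:local}(ii). The $k$ random vectors $\bLa_{\tau_j}(s)^\top\beta_j$ lie in
\[
\R^{(N+1)n}+W(s)\R^{(N+1)n},
\]
a space of dimension $k-1$. So they satisfy a nontrivial linear relation with coefficients $\alpha_j$. By Theorem \ref{T:forward}(i) and \eqref{conserved}, every equilibrium state satisfies
\[
\sum_{j=1}^k\alpha_j\E\langle\lambda_{\tau_j},x(\tau_j)\rangle=0 .
\]
The targets $\xi_j=\alpha_j\lambda_{\tau_j}$ violate this identity, contrary to (ii).

{\bf Step 3: (iii), (iv) and (v) are equivalent.} Equations \eqref{ric}, \eqref{lyap} and \eqref{local} give an autonomous system for $Y=(\mathbf P,G,\bLa,\bGa)$. Let $\delta=\det M\det\widehat M$. For a large integer $a$ depending only on the dimensions,
\[
\Delta=\delta^a\det\big(\Lambda\mathcal D\mathcal D^\top\Lambda^\top\big)\det\big(\Lambda\widehat{\mathcal D}\widehat{\mathcal D}^\top\Lambda^\top\big)
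\]
is a polynomial in $(\vartheta,Y)$ divisible by $\delta$. The vector field of the system is polynomial in $\vartheta$, $Y$ and $1/\Delta$. Hence the $k$th time derivative of $\det\Gamma\det\widehat\Gamma$ is a polynomial $\rho_k(\vartheta,Y)$ divided by a power of $\Delta$. Put
\[
f_k(\tau)=(\Delta\rho_k)\big(\vartheta,\mathbf P(\tau),G(\tau),\cJ,0\big),\qquad k\ge0 .
\]
At this argument, $\Delta\ne0$ is equivalent to \eqref{rank}. By analyticity of $\bGa_\tau$, a date $\tau\in(0,T)$ is thus good if and only if $f_k(\tau)\ne0$ for some $k$.

Each $f_k$ is analytic on a neighborhood of $[0,T]$. It either vanishes identically or has finitely many zeros in $[0,T]$. This proves (iii)$\Leftrightarrow$(iv).

By \eqref{ric} and \eqref{lyap}, the derivative $f_k^{(j)}(T)$ is a polynomial $\mathfrak p_{kj}(\vartheta)$ divided by a power of $\delta(T)$. These polynomials depend only on the dimensions. Statement (iii) holds if and only if some $\mathfrak p_{kj}(\vartheta)$ is nonzero. By Hilbert's basis theorem, finitely many of the $\mathfrak p_{kj}$ generate the same ideal as all of them. Let $\mathfrak p$ be the sum of their squares.
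\end{proof}

The proof gives no bound on the degree of $\mathfrak p$. The practical test is (iii), which involves only matrix differential equations. In two cases the good dates are easy to describe.

\begin{corollary}\label{C:good}
Let (A1) and (A2) hold.
\begin{enumerate}[(i).]
\item If $\mathbf D_0=0$ and $\Rank\mathbf B_0=n$, then $\tau\in(0,T)$ is good if and only if \eqref{rank} holds.
\item If $G(0)$ is invertible, then either every date in $(0,T)$ is good or none is.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The block of $\mathbf V(\tau)$ that multiplies $u_0$ is $\mathbf B_0$. Hence $-\dot{\bGa}(\tau)\ge\mathbf B_0\mathbf B_0^\top>0$.

(ii) By Theorem \ref{T:forward}, $G$ is invertible on $[0,T)$. So \eqref{rank} says that $[\mathbf D_0,\mathbf D^z]$ has rank $n$, whatever $\tau$ is. Assume this, since otherwise no date is good. Read the differential equations in \eqref{gbcs} as a forward system with control $(u_0,z)$. By Proposition \ref{P:dec}, it differs from \eqref{forward} by an invertible substitution that preserves $x$. Lemma \ref{L:local} applies to both systems. For $s$ close to $\tau$, each of the two Gramians is invertible exactly when every $x(\tau)$ can be reached from the zero state at $s$. The Gramian of the system with constant coefficients depends only on $\tau-s$, and the claim follows.
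\end{proof}

The exceptional set in Theorem \ref{T:gram} can contain dates before $T$.

\begin{example}\label{E:exc}
Let $n=N=2$, with no mean-field terms, and let $e_1,e_2$ be the coordinate vectors. Take
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad C=D_0=0,\quad B_0=I_2,\quad B_i=0,\quad D_i=e_i,\quad R_i=1,\quad Q_i=0,\quad H_i=e_ie_i^\top
\]
for $i=1,2$. With $O=e^{A(T-t)}$, the blocks of $P$ are $O^\top e_ie_i^\top O$, and $D^zP=-\cos(T-t)\,O$. The symmetric part of $M$ is $(1+\cos^2(T-t))I_2$, so (A2) holds for every $T$. One checks that $G=(T-t)PP^\top$ and $P^\top P=I_2$. By Theorems \ref{T:rank} and \ref{T:gram} and Corollary \ref{C:good}(i), the system is exactly controllable at $\tau<T$ if and only if $\cos(T-\tau)\ne0$.
\end{example}

\section{Kalman-type criterion for generic preferences}\label{S:kalman}

We now fix the state equation and ask whether $\mathfrak p$ vanishes for all preferences. The following condition involves the controls of all $N+1$ players.

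\medskip
\noindent{\bf Condition (K).}
\begin{enumerate}
\item[(K1)] $\Rank D=n$, and $\R^n$ is the only subspace that contains $\mathscr U=B\ker D$ and is invariant under both $A^\circ=A-BD^\dagger C$ and $C^\circ=BD^\dagger$.
\item[(K2)] $\Rank\widehat D=n$ and $\Rank\,[\widehat B,\widehat A\widehat B,\dots,\widehat A^{n-1}\widehat B]=n$.
\end{enumerate}
Part (K1) is Peng's criterion \cite{P,LZ}. The whole condition is the Kalman form of the criterion for exact controllability of \eqref{state} from a positive initial time, when a single controller chooses all of $u$ (see \cite{SYZ,AGW}). About the regulator alone we assume only the following.

\medskip
\noindent{\bf Assumption (A3).} $B_0\ker D_0\ne\{0\}$ and $\widehat B_0\ne0$.
\medskip

It holds, for instance, when $m_0=1$, $\mathbf D_0=0$ and $B_0=\widehat B_0$ is any nonzero vector.

\subsection{Observability of a dual system}

This subsection involves no mean-field terms. We first prove a variant of Heymann's lemma \cite{H} for two matrices. A set is {\it Zariski open} if its complement is the common zero set of some polynomials. Finitely many nonempty Zariski open subsets of a vector space always have a common point.

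\begin{lemma}\label{L:heymann}
Assume (K1), and let $0\le l<\dim\mathscr U$. For all $c$ in a nonempty Zariski open subset of $\R^{n\times l}$, the only subspace $\mathscr V$ with
\begin{equation}\label{inv}
\mathscr U\subset\mathscr V,\qquad C^\circ\mathscr V\subset\mathscr V,\qquad A^\circ(\mathscr V\cap\ker c^\top)\subset\mathscr V
\end{equation}
is $\R^n$.
\end{lemma}

\begin{proof}
For $l=0$ this is (K1). Otherwise, let $E\in\R^{n\times l}$ have independent columns in $\mathscr U$. When $c^\top E$ is invertible, put
\[
A_c=A^\circ\big(I-E(c^\top E)^{-1}c^\top\big).
\]
Let $\mathscr V_c$ be the smallest subspace that contains $\mathscr U$ and is invariant under $A_c$ and $C^\circ$. If $\mathscr V$ satisfies \eqref{inv}, the projection in parentheses maps $\mathscr V$ into $\mathscr V\cap\ker c^\top$. Hence $\mathscr V\supset\mathscr V_c$. The conditions that $c^\top E$ is invertible and $\mathscr V_c=\R^n$ define a Zariski open set. It remains to show that this set is nonempty.

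Among the $c$ with $c^\top E=I$, choose one that maximizes $k=\dim\mathscr V_c$. Build a basis $e_1,\dots,e_k$ of $\mathscr V_c$ as follows. Start with the columns of $E$ and complete them to a basis of $\mathscr U$. Then add, one at a time, images of earlier vectors under $A_c$ or $C^\circ$. Note that $k>l$.

Suppose that $k<n$. By (K1), $\mathscr V_c$ is not invariant under $A^\circ=A_c+A^\circ Ec^\top$. So $A^\circ Ea\notin\mathscr V_c$ for some $a\in\R^l$. Choose $\gamma\in\R^n$ with $\gamma^\top e_k=1$ and $\gamma^\top e_j=0$ for $j<k$, and put $c'=c-\gamma a^\top$. Then $c'^\top E=I$, and $A_{c'}=A_c+A^\circ Ea\gamma^\top$ agrees with $A_c$ on $e_1,\dots,e_{k-1}$. Therefore $\mathscr V_{c'}$ contains $e_1,\dots,e_k$. It also contains $A_{c'}e_k=A_ce_k+A^\circ Ea\notin\mathscr V_c$. This contradicts the choice of $c$.
\end{proof}

For $h>0$, consider processes $(p,r,\eta,w,f)$ on $[0,h]$ that satisfy the {\it dual system}
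\begin{equation}\label{dual}
\left\{\begin{aligned}
&\mathrm d\eta=(A\eta+B_{-0}w)\dd t+\zeta\dd W,\qquad\zeta=C\eta+D_{-0}w,\qquad\eta(h)=0,\\
&\mathrm dp=-(A^\top p+C^\top r+f)\dd t+r\dd W,\\
&Rw+B_{-0}^\top p+D_{-0}^\top r=0,\qquad B_0^\top p+D_0^\top r=0 .
\end{aligned}\right.
\end{equation}
No boundary condition is imposed on $p$. The last equation says that the solution is invisible through the regulator's channel.

\begin{proposition}\label{P:obs}
Assume (K1), $R>0$ and $B_0\ker D_0\ne\{0\}$. Then there is $Q_*\in\mathbb S^n$, $Q_*\ge0$, such that, for all large integers $k$, the only solution of \eqref{dual} with $h=1/k$ and $f=Q_*\eta$ is zero.
\end{proposition}

\begin{proof}
We first treat an infinite weight in certain directions $c_1,\dots,c_l$. That is, we impose $c_i^\top\eta=0$ and let $f$ contain free multipliers. We then replace the constraints by finite weights, one at a time.

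{\bf Step 1: elimination of $w$ and $r$.} Let the columns of $K$ be a basis of $\ker D_{-0}$. Put $\Theta=K(K^\top RK)^{-1}K^\top$, with $\Theta=0$ if the kernel is trivial. Since $I-\Theta R$ vanishes on $\ker D_{-0}$, it equals $\Theta'D_{-0}$ for some matrix $\Theta'$. Multiplying the equation for $w$ by $\Theta$ gives $\Theta Rw=-\Theta B_{-0}^\top p$. Hence
\begin{equation}\label{w}
w=-\Theta B_{-0}^\top p+\Theta'(\zeta-C\eta).
\end{equation}
With $S=B_{-0}\Theta B_{-0}^\top\ge0$ and a fixed linear map $\ell$, we obtain
\begin{equation}\label{eta}
\mathrm d\eta=\big(\ell(\eta,\zeta)-Sp\big)\dd t+\zeta\dd W,\qquad\eta(h)=0 .
\end{equation}
Note that $Sp=0$ implies $\Theta B_{-0}^\top p=0$. As $D^\top$ is injective, the last line of \eqref{dual} and \eqref{w} give
\begin{equation}\label{r}
|r|\le\kappa(|p|+|\eta|+|\zeta|).
\end{equation}
By \eqref{eta}, $\E|\eta(t)|^2+\E\int_t^h|\zeta|^2\dd s=\E|\int_t^h(\ell(\eta,\zeta)-Sp)\dd s|^2$. Thus, for $h\le1$,
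\begin{equation}\label{est}
\|\eta\|^2+\|\zeta\|^2\le2h\,\|\ell(\eta,\zeta)-Sp\|^2 .
\end{equation}

{\bf Step 2: choice of the directions.} Put $\mathscr U_0=B_0\ker D_0$ and $\mathscr U_1=B_{-0}\ker D_{-0}$. Then $\mathscr U_1$ is the range of $S$, and $\mathscr U_0+\mathscr U_1\subset\mathscr U$. The last equation of \eqref{dual} gives $p\perp\mathscr U_0$. Fix $b\in\mathscr U_0\setminus\{0\}$, and let
\[
l=\dim(\mathscr U_0+\mathscr U_1)-\dim\mathscr U_0<\dim\mathscr U .
\]
We choose $c=[c_1,\dots,c_l]$ so that:
\begin{enumerate}[(a)]
\item $Sc_1,\dots,Sc_l$ are independent modulo $\mathscr U_0$;
\item $[b,Sc_1,\dots,Sc_{j-1}]^\top[c_1,\dots,c_j]$ is invertible for $1\le j\le l$;
\item the conclusion of Lemma \ref{L:heymann} holds.
\end{enumerate}
Conditions (a) and (b) are Zariski open, and they can be met inductively. Indeed, suppose that $c_1,\dots,c_{j-1}$ have been chosen. The first $j-1$ columns of the matrix in (b) are independent by the previous step. Its last column can be any vector of $\R^j$, because $b,Sc_1,\dots,Sc_{j-1}$ are independent. So each of (a) and (b) excludes only a proper subspace of values of $c_j$. By Lemma \ref{L:heymann}, all three conditions can hold together.

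For $Q\in\mathbb S^n$ and $0\le j\le l$, let $\mathscr K_j(Q,h)$ be the space of solutions of \eqref{dual} such that
\[
f=Q\eta+\sum_{i=1}^jc_i\nu_i,\qquad c_i^\top\eta\equiv0\quad(1\le i\le j),
\]
for some scalar processes $\nu_i$. For $j\ge1$, define $\mathscr Z_j(Q,h)$ in the same way, but without the constraint $c_j^\top\eta\equiv0$. The $c_i$ are independent, so the $\nu_i$ are linear functions of the solution. By \eqref{eta},
\begin{equation}\label{constraint}
c_i^\top\eta\equiv0\quad\Longrightarrow\quad(Sc_i)^\top p=c_i^\top\ell(\eta,\zeta)\quad\text{a.e.}
\end{equation}

{\bf Step 3: $\mathscr K_l(0,h)=\{0\}$ for small $h$.} By (a), $\mathscr U_1\subset\mathscr U_0+\Span\{Sc_1,\dots,Sc_l\}$. So \eqref{constraint} and $p\perp\mathscr U_0$ give $|Sp|\le\kappa(|\eta|+|\zeta|)$. For small $h$, estimate \eqref{est} yields $\eta=\zeta=0$. Then $Sp=0$, and $w=0$ by \eqref{w}.

The last line of \eqref{dual} now reads $B^\top p+D^\top r=0$. Hence $p\perp\mathscr U$, $r=-C^{\circ\top}p$, and
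\[
\mathrm dp=-\Big(A^{\circ\top}p+\sum_{i=1}^lc_i\nu_i\Big)\dd t-C^{\circ\top}p\dd W .
\]
Let $\mathscr V=\{e\in\R^n:e^\top p\equiv0\}$. For $e\in\mathscr V$, both the drift and the martingale integrand of $e^\top p$ vanish. Thus $\mathscr V$ satisfies \eqref{inv}. By (c), $p=0$, and then $r=f=0$.

{\bf Step 4: $\dim\mathscr Z_j(Q,h)\le n$ for $h$ small, depending on $Q$.} Let $\Pi$ be the orthogonal projection onto $\{c_1,\dots,c_j\}^\perp$, and put $p'=\Pi p$. Then $p-p'$ is a combination of $c_1,\dots,c_j$. We know that $b^\top p=0$, and \eqref{constraint} gives $(Sc_i)^\top p$ for $i<j$. By (b), these relations determine the coefficients of the combination linearly from $(p',\eta,\zeta)$. Together with \eqref{r}, this gives
\begin{equation}\label{pr}
|p|+|r|\le\kappa(|p'|+|\eta|+|\zeta|)\quad\text{a.e.}
\end{equation}
The multipliers do not appear in
\[
\mathrm dp'=-\Pi(A^\top p+C^\top r+Q\eta)\dd t+\Pi r\dd W .
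\]
Suppose that $p'(0)=0$, and let $\mathcal N=\|p'\|^2+\|\eta\|^2+\|\zeta\|^2$. By \eqref{pr}, $\sup_t\E|p'(t)|^2\le\kappa\mathcal N$, so $\|p'\|^2\le\kappa h\mathcal N$. With \eqref{est} we get $\mathcal N\le\kappa h\mathcal N$, where $\kappa$ is independent of $h\le1$. For small $h$ this forces $\mathcal N=0$, and the whole solution vanishes. Since $\mathcal F_0$ is trivial, $p'(0)$ therefore defines an injective linear map from $\mathscr Z_j(Q,h)$ to $\R^n$.

{\bf Step 5: removal of the constraints.} We show by downward induction on $j$ that there is $Q^{(j)}\ge0$ with $\mathscr K_j(Q^{(j)},1/k)=\{0\}$ for all large $k$. By Step 3 we can take $Q^{(l)}=0$.

Suppose that $Q^{(j)}$ is given, with $j\ge1$. For large $k$, the space $\mathscr Z_j(Q^{(j)},1/k)$ is finite-dimensional by Step 4. On it, the linear map $c_j^\top\eta$, with values in $L^2_{\mathbb F}(0,1/k;\R)$, has kernel $\mathscr K_j(Q^{(j)},1/k)=\{0\}$. Consider the map $c_j^\top\eta-\mu^{-1}\nu_j$ for $\mu>0$. The Gram determinant of the images of a basis is a polynomial in $\mu^{-1}$ that does not vanish at $0$. So this map is injective for all but finitely many $\mu$. Its kernel is exactly
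\[
\mathscr K_{j-1}\big(Q^{(j)}+\mu c_jc_j^\top,1/k\big).
\]
As $k$ varies, only countably many $\mu$ are excluded. Choose any other $\mu>0$, and put $Q^{(j-1)}=Q^{(j)}+\mu c_jc_j^\top$. Finally, take $Q_*=Q^{(0)}$.
\end{proof}

\subsection{The criterion}

We can now prove the main result of the paper.

\begin{theorem}\label{T:main}
Fix the state equation \eqref{state} and the weights $\mathbf R_i>0$, and let (A3) hold. The following statements are equivalent:
\begin{enumerate}[(i).]
\item Condition (K) holds;
\item for some $T$ and some preferences satisfying (A1) and (A2), MF-GBCS \eqref{gbcs} is exactly controllable at some pair of dates $\tau_1<\tau_2$;
\item there is a proper algebraic subset $\mathscr N$ of $(\mathbb S^n)^{4N}$ such that, for every $T$ and all preferences outside $\mathscr N$ that satisfy (A1) and (A2), MF-GBCS \eqref{gbcs} is controllable at almost all dates.
\end{enumerate}
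If $N=1$ and (K) holds, then (A2) follows from (A1), and $\mathscr N$ can be chosen so that exact controllability holds at every finite family of dates in $(0,T)$.
\end{theorem}

\begin{proof}
A proper algebraic set has empty interior, so (iii)$\Rightarrow$(ii) follows from Lemma \ref{L:team}.

{\bf Step 1: (ii)$\Rightarrow$(i).} Every equilibrium state solves \eqref{state} for some $u$. Thus, for $x_0=0$, the map $u\mapsto x(\tau_2)$ is onto, and Lemma \ref{L:rank} gives $\Rank\mathbf D=n$. The mean satisfies $\frac{\mathrm d}{\mathrm dt}\E x=\widehat A\E x+\widehat B\E u$ and can be prescribed at both dates. Kalman's theorem gives the rest of (K2).

Suppose that (K1) fails for a proper subspace $\mathscr V$, and take $\beta\in\mathscr V^\perp\setminus\{0\}$. The solution of
\[
\mathrm d\lambda=-A^{\circ\top}\lambda\dd t-C^{\circ\top}\lambda\dd W,\qquad\lambda(\tau_1)=W(\tau_1)\beta,
\]
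has mean zero and stays in $\mathscr V^\perp$. The range of $B-C^\circ D$ is $\mathscr U$, so
\[
\frac{\mathrm d}{\mathrm dt}\E\langle\lambda,x\rangle=\E\langle\lambda,(B-C^\circ D)u\rangle=0 .
\]
The targets $x(\tau_1)=W(\tau_1)\beta$ and $x(\tau_2)=0$ are therefore incompatible, contrary to (ii).

It remains to prove (i)$\Rightarrow$(iii) and the last assertion. Assume (K). We construct a team at which $\mathfrak p\ne0$.

{\bf Step 2: the running weight.} For a team, solutions of \eqref{gbcs} with all $y_i$ equal to $y_*$ and all $z_i$ equal to $z_*$ obey a system of the form \eqref{forward}. Its state is $(x,y_*)$, its control is $(u_0,z_*)$, and its coefficients are constant:
\begin{equation}\label{team}
\begin{aligned}
\cA&=\begin{pmatrix}\mathbf A&-\mathbf B_{-0}\mathbf R^{-1}\mathbf B_{-0}^\top\\-\mathbf Q_*&-\mathbf A^\top\end{pmatrix},&
\cB&=\begin{pmatrix}\mathbf B_0&-\mathbf B_{-0}\mathbf R^{-1}\mathbf D_{-0}^\top\\0&-\mathbf C^\top\end{pmatrix},\\
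\cC&=\begin{pmatrix}\mathbf C&-\mathbf D_{-0}\mathbf R^{-1}\mathbf B_{-0}^\top\\0&0\end{pmatrix},&
\cD&=\begin{pmatrix}\mathbf D_0&-\mathbf D_{-0}\mathbf R^{-1}\mathbf D_{-0}^\top\\0&I\end{pmatrix}.
\end{aligned}
\end{equation}
Here $\cJ\cD$ has the same range as $\mathbf D$, so it has rank $n$. In this step, $\bLa,\bGa,\mathbf U,\mathbf V$ refer to \eqref{local} for \eqref{team}. The pair $\bGa_\tau(s)$ depends only on $\tau-s$ and is nondecreasing in it. We choose $\mathbf Q_*\ge0$ so that it is invertible for all small $\tau-s>0$. It suffices to consider $[s,\tau]=[0,h]$ with $h=1/k$ and $k$ large.

Take $Q_*$ from Proposition \ref{P:obs}, and suppose that $\Gamma(0)\beta=0$ with $\beta\in\R^n$. Let $\mathrm d\lambda=-U^\top\lambda\dd W$ and $\lambda(0)=\beta$. Lemma \ref{L:gram}(i), applied with first components only, gives $V^\top\lambda=0$. Put $\pi=\Lambda^\top\lambda$ and $\varrho=-\Lambda^\top U^\top\lambda$. By \eqref{local},
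\[
\mathrm d\pi=-(\mathcal A^\top\pi+\mathcal C^\top\varrho)\dd t+\varrho\dd W,\qquad\mathcal B^\top\pi+\mathcal D^\top\varrho=0,\qquad\pi(h)=\cJ^\top\lambda(h).
\]
Write $\pi=(p^\top,-\eta^\top)^\top$ and $\varrho=(r^\top,-\zeta^\top)^\top$, and put $w=-R^{-1}(B_{-0}^\top p+D_{-0}^\top r)$. By \eqref{team}, these equations are exactly \eqref{dual} with $f=Q_*\eta$. Hence $p=0$ and $\beta=\E p(h)=0$. So $\Gamma>0$ on $[0,h)$.

For the second component, apply Proposition \ref{P:obs} with
\[
(A,\ C,\ B_0,\ D_0,\ B_{-0},\ D_{-0},\ R)\quad\text{replaced by}\quad(\widehat A,\ 0,\ [\widehat B_0,0],\ [0,I_n],\ \widehat B_{-0},\ 0,\ \widehat R).
\]
For these data $A^\circ=\widehat A$, $C^\circ=0$, and $\mathscr U$ is the range of $\widehat B$. So the hypotheses follow from (K2) and $\widehat B_0\ne0$. Call the resulting matrix $\widehat Q_*$.

Suppose that $\widehat\Gamma(0)\beta=0$. Since $\Gamma>0$ on $[0,h)$, the equation for $\widehat\Gamma$ gives $\widehat U^\top\beta=0$ and $\widehat V^\top\beta=0$. So $\pi=\widehat\Lambda^\top\beta$ satisfies $\dot\pi=-\widehat{\mathcal A}^\top\pi$ and $\widehat{\mathcal B}^\top\pi=0$. With $\pi=(p^\top,-\eta^\top)^\top$ and $w=-\widehat R^{-1}\widehat B_{-0}^\top p$, this implies
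\[
\dot\eta=\widehat A\eta+\widehat B_{-0}w,\qquad\eta(h)=0,\qquad\dot p=-\widehat A^\top p-\widehat Q_*\eta,\qquad\widehat B_0^\top p=0 .
\]
This is a solution, with $r=0$, of \eqref{dual} for the replaced data. Hence $\beta=p(h)=0$. So $\mathbf Q_*=(Q_*,\widehat Q_*)$ has the required property.

{\bf Step 3: the terminal weight.} Fix $T$ and a small $h\in(0,T)$. For system \eqref{team} on $[T-h,T]$, started at zero, the map $(u_0,z_*)\mapsto x(T)$ is onto by Step 2 and Lemma \ref{L:local}(i). Surjective bounded operators between Hilbert spaces form an open set. Hence
\[
(u_0,z_*)\mapsto x(T)-\varepsilon y_*(T)
\]
is onto for some $\varepsilon>0$. Put $\mathbf H_*=\varepsilon^{-1}I$. By linearity, the condition $y_*(T)=\mathbf H_*x(T)$ can be met from every square-integrable state at time $T-h$.

{\bf Step 4: conclusion.} The team $(\mathbf Q_*,\mathbf H_*)$ satisfies (A1), and (A2) by Lemma \ref{L:team}. Let finitely many dates in $(0,T-h)$ and targets be given. Start system \eqref{team} from $(x_0,0)$. Meet the targets one after another by Step 2 and Lemma \ref{L:local}(i). Then meet the terminal condition by Step 3. This produces a solution of \eqref{gbcs}, so statement (ii) of Theorem \ref{T:gram} holds. Hence $\mathfrak p\ne0$ at this team.

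With the state equation and the $\mathbf R_i$ fixed, $\mathfrak p$ is therefore a nonzero polynomial on $(\mathbb S^n)^{4N}$. Let $\mathscr N$ be its zero set. Theorem \ref{T:gram} gives (iii).

Finally, let $N=1$. At the preferences just constructed, Step 3 shows that every value of $\phi=y-\mathbf Px$ at time $T-h$ can be steered to $\phi(T)=0$. By Lemma \ref{L:gram}(iii), $G(T-h)$ is invertible. So some derivative of the analytic function $\det G$ is nonzero at $T$. As in Step 3 of the proof of Theorem \ref{T:gram}, the numerator of this derivative is a polynomial in the preferences that does not depend on $T$. Add its zero set to $\mathscr N$. Outside $\mathscr N$ we then have $\det G\not\equiv0$, so $G(0)$ is invertible by Theorem \ref{T:forward}. By Corollary \ref{C:good}(ii), every date in $(0,T)$ is good.
\end{proof}

\begin{example}
Let $N=n$, let all controls be scalar, and consider the chain
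\[
\mathrm dx_i=u_{i-1}\dd t+u_i\dd W,\qquad1\le i\le n .
\]
The regulator acts only on the drift of $x_1$. Here $D=[0,I_n]$, $B=[I_n,0]$, $C^\circ$ is the shift matrix, and $\mathscr U$ is the first coordinate axis. So (K) and (A3) hold. For generic preferences satisfying (A1) and (A2), the regulator can prescribe the whole random vector $x$ at any finitely many dates outside a finite set. By Theorem \ref{T:rank}, that set always contains $T$.
\end{example}

\begin{remark}
The set $\mathscr N$ is closed, nowhere dense and of Lebesgue measure zero. It cannot be omitted, since agents with $\mathbf Q_i=\mathbf H_i=0$ never act. For $N\ge2$, we do not know whether exceptional dates before $T$, as in Example \ref{E:exc}, can occur for an open set of preferences.
\end{remark}

\section{Solution of the two-layer problem}\label{S:sol}

Let (A1) and (A2) hold. Let $x_0$, good dates $\tau_1<\dots<\tau_k$ and targets $\xi_1,\dots,\xi_k$ be given. The proofs of Section \ref{S:gram} yield the following procedure.
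\begin{enumerate}[Step 1.]
\item The regulator computes $\mathbf P$ and $\mathbf G$ from \eqref{ric} and \eqref{lyap}. For each $j$, the regulator solves \eqref{local} back to a time $s_j\in(\tau_{j-1},\tau_j)$ at which $\bGa_{\tau_j}(s_j)$ is invertible. Here $\tau_0=0$.

\item The regulator runs \eqref{forward} from $x(0)=x_0$, $\phi(0)=0$, with $v=0$ outside the intervals $[s_j,\tau_j]$. On $[s_j,\tau_j]$, let $\theta^0$ solve \eqref{back} with zero control and terminal value $\xi_j$, and put
\[
v'=-\mathbf V^\top\lambda,\qquad\mathrm d\lambda=-\mathbf U^\top\lambda\dd W,\qquad\lambda(s_j)=\bGa_{\tau_j}(s_j)^{-1}\big(\bLa_{\tau_j}(s_j)X(s_j)-\theta^0(s_j)\big).
\]
Let $(\theta',g')$ solve \eqref{back} with control $v'$ and terminal value $\xi_j$, and define $v$ by \eqref{feedback}.

\item The regulator announces the control $u_0$ given by the first block of $v$ on $[0,\tau_k]$, and by \eqref{keep} with $\tau=\tau_k$ on $(\tau_k,T]$.

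\item The agents have exactly one equilibrium, namely \eqref{nash} with $y=\mathbf Px+\phi$ and $z=Pq+\psi$. Its state satisfies $x(\tau_j)=\xi_j$ for all $j$.
\end{enumerate}

We finish with the model that motivates \cite{CY}.

\begin{example}\label{E:PA}
In \cite[Example 2.7]{CY}, a principal injects money at the rate $u_0$, and two managers invest the amounts $u_1,u_2$ in a stock. The wealth satisfies
\[
\mathrm dx=\big\{r_0x+b(u_1+u_2)+u_0\big\}\dd t+\sigma(u_1+u_2)\dd W,
\]
where $r_0$ is the interest rate, $b$ is the excess return and $\sigma>0$. Take quadratic costs \eqref{cost} satisfying (A1), with $\widehat R_i=R_i$. Assume that at least one of $Q_1,Q_2,H_1,H_2$, the weights on the variance of wealth, is positive.

With $\mathbf S=\mathbf P_1/R_1+\mathbf P_2/R_2$, we have $\mathbf M=1+\sigma^2S$, and \eqref{ric} becomes
\[
\dot{\mathbf P}_i+\Big(2r_0-\frac{b^2\mathbf S}{1+\sigma^2S}\Big)\mathbf P_i+\mathbf Q_i=0,\qquad\mathbf P_i(T)=\mathbf H_i .
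\]
The weighted sum of these equations is the Riccati equation of a single agent with control weight $1$. By the proof of Lemma \ref{L:team}, it has a solution $\mathbf S\ge0$ on $[0,T]$. Given $\mathbf S$, the equations for the $\mathbf P_i$ are linear, and the weighted sum of their solutions equals $\mathbf S$ by uniqueness. So (A2) holds for every $T$. Variation of constants gives $S>0$ on $[0,T)$.

Here $F_0=P$. By Theorem \ref{T:forward}, $P(\tau)$ lies in the range of $G(\tau)$ for $\tau<T$. Since $\mathbf D^zP=-\sigma^2S\ne0$, condition \eqref{rank} holds, and every date in $(0,T)$ is good by Corollary \ref{C:good}(i). By cash transfers alone, the principal can thus prescribe the random wealth exactly at any finitely many dates before the managers' horizon. By Theorem \ref{T:rank}, this is impossible at the horizon itself.
\end{example}

\end{document}
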